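# Reducing Revenue to Welfare Maximization without Enumerating Types: Gaussian Priors and their Lipschitz Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Daskalakis and Weinberg reduce revenue maximization to welfare maximization in time polynomial in the number of bidder types, which is usually exponential in the number of items. We remove this dependence for a broad class of priors with *correlated* item values.

Bidders are independent and additive. The feasibility constraint is any downward-closed set system with an exact welfare algorithm. Each bidder's value vector is a Lipschitz function of a Gaussian; we know its mean and scale, and otherwise only see samples. For every fixed $\epsilon$, we compute in randomized polynomial time an exactly Bayesian incentive compatible auction with revenue at least $\mathrm{OPT}-\epsilon(W+G)$, up to an inverse-polynomial term. Here $W$ is the optimal welfare, and $G$ is the optimal welfare under centered Gaussian values of the same scale.

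When means are nonnegative and $G=O(W)$, this is a $(1-\epsilon)$-approximation. That case includes multivariate normal priors with arbitrary covariance, and log-concave priors of bounded condition number. The main tool is a stability theorem for optimal transport maps whose constants do not depend on the dimension.

## 1 Introduction

A seller has $n$ items and $m$ bidders, and seeks the auction with the largest expected revenue. Myerson [Mye81] solved this problem for one item. For many items, the most general algorithm is the reduction of Cai, Daskalakis and Weinberg [CDW12, CDW13]. It turns a welfare algorithm into a revenue-maximizing auction, in time polynomial in the number of types of each bidder.

That running time is natural when priors are given as tables. Statistical models of demand are not of this form. Consider three examples.

1. Values are jointly normal, as in the probit model and in classical work on bundling [Sch84].
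2. Values have a strongly log-concave density, such as a normal vector conditioned to be nonnegative.
3. Values come from a nonlinear latent-factor model, in which a Lipschitz generator is applied to Gaussian noise of any dimension.

Discretizing such a prior produces exponentially many types. The known ways around this rely on independence across items, on symmetry, or on low dimension, and none of these need hold here. We therefore study the following version of the problem in [CDW13].

> **Multi-Dimensional Mechanism Design Problem (MDMDP) with sample access.** We are given samples from priors $\mathcal D_1,\dots,\mathcal D_m$ on $\mathbb R^n$, and a welfare algorithm for a downward-closed family $\mathcal F\subseteq 2^{[m]\times[n]}$ of feasible allocations. Output a feasible, Bayesian incentive compatible (BIC) and interim individually rational (IR) mechanism whose revenue, from independent additive bidders, is close to the supremum $\mathrm{OPT}$ over all such mechanisms.

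Some assumption on the priors is needed, since otherwise even one bidder requires exponentially many samples [DHN14]. Ours is the following.

**Definition 1.** A prior on $\mathbb R^n$ is *Lipschitz, with mean $\mu$ and scale $\Sigma$,* if it is the law of $\mu+\Sigma^{1/2}T(g)$. Here $g$ is a standard Gaussian vector of any dimension, $T$ is $1$-Lipschitz, and $\mathbb E\,T(g)=0$.

The algorithm is told $\mu$ and $\Sigma$, but not $T$. All three examples qualify. A normal prior has its covariance as scale. A density $e^{-V}$ on a convex set with $\nabla^2V\succeq\Sigma^{-1}$ has scale $\Sigma$, by Caffarelli's theorem [Caf00]. A factor model $B\,T(g)$ has scale $BB^\top$.

Let $\mathrm{SW}(b)=\max_{S\in\mathcal F}\sum_{(i,j)\in S}b_{ij}$. We measure error against
$$W=\mathbb E_{v_i\sim\mathcal D_i}\,\mathrm{SW}(v),\qquad G=\mathbb E_{g_i\sim N(0,\Sigma_i)}\,\mathrm{SW}(g).$$

**Informal Theorem 1.** *Fix $\epsilon>0$. Suppose the priors are Lipschitz, $\mathcal F$ is downward-closed, and we have an exact welfare algorithm. In randomized time $\mathrm{poly}(m,n,1/\delta)$ we can compute and run a BIC and IR mechanism with revenue at least $\mathrm{OPT}-\epsilon(W+G)-\delta$. If moreover the means are nonnegative and $G=O(W)$, we obtain $(1-\epsilon)\mathrm{OPT}$ in time $\mathrm{poly}(m,n)$.*

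With nonnegative means, $G=O(W)$ holds for **every** $\mathcal F$ and any number of different bidders if the priors are:

- normal, with arbitrary covariance;
- log-concave, with bounded condition number after a linear change of variables; or
- any Lipschitz priors, perturbed by Gaussian noise at a constant fraction of their scale.

Section 6 gives formal statements, and further families with nonnegative values. To our knowledge, no polynomial-time $(1-\epsilon)$-approximation was known even for one additive bidder with jointly normal values.

**Scope of the Result.** The exponent of the running time grows very quickly with $1/\epsilon$, and we do not try to optimize it. When $G$ is much larger than $W$, we prove only the additive guarantee. An exact welfare algorithm can be replaced by an $\alpha$-approximation relative to a linear programming relaxation, at the cost of a factor $\alpha$ (Corollary 6.4). Unlike [CDW13], we do not handle arbitrary approximation algorithms.

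### 1.1 Approach and Techniques.

An interim allocation rule is incentive compatible exactly when it is a subgradient of a convex function $u$, the bidder's utility [Roc87]. The bidder pays $v\cdot\nabla u(v)-u(v)$. So we must optimize over convex functions of $n$ variables.

We show first that optimal utilities, together with their gradients, are close to convex polynomials of *constant* degree. A semidefinite program can search over these. It returns a polynomial $p$ with small expectation, and a feasible rule $x$ of high welfare that is close to $\nabla p$.

Neither object is a good auction. The rule $x$ is not incentive compatible. The rule $\nabla p$ need not be feasible, and it may lose nearly all the welfare. The reason is that a typical type lies at distance $\sqrt n$ from the mean, so a change of size $1/\sqrt n$ in her allocation can change her value by a constant.

We therefore let the bidder choose the fine part of her allocation herself. We cover most of the range of $x$ by constantly many small balls, called *contracts*. The bidder pays a fee for a contract and then buys any allocation inside it at its externality cost. A local search finds fees and costs at which demand is feasible, each contract keeps its original market share, and welfare does not fall.

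The resulting auction is incentive compatible, but the search gives no direct control over its prices. We know only that its allocations have nearly the same *distribution* as $\nabla p$. Our main technical result (Theorem 3.5) says that this is enough. If the gradients of two convex functions have nearly the same distribution, then the functions nearly agree up to a constant, with bounds independent of $n$. The theorem needs the gradients to have bounded Gaussian width, and feasibility supplies exactly this: the widths of all bidders sum to at most $G$.

### 1.2 Related Work

#### 1.2.1 Optimal Mechanism Design.

The reductions in [CDW12, CDW13] allow arbitrary correlation across items, but enumerate types. They become polynomial in $n$ for item-symmetric instances, through [DW12].

For independent item values, Cai and Huang [CH13] give an approximation scheme for additive bidders with monotone hazard rates, when bidders are few or identically distributed. Kothari et al. [KMSSW19] give a quasi-polynomial scheme for one unit-demand buyer. See [LLW26] for recent work on i.i.d. values.

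For correlated values, [BDHS15, CO21] bound the revenue of simple single-buyer mechanisms, by factors that do not approach one. The learning results of [BCD20, CD22] assume a sparse graphical model or few latent factors.

#### 1.2.2 Black-Box Reductions in Mechanism Design.

Selling at cost plus a fixed fee goes back to Armstrong [Arm99], and [CH13] separates a few important items from a concentrated remainder. Our contracts develop these ideas, with the important directions found by the algorithm.

We borrow three other devices. Placing a report among fresh samples appears in [HKM11, DX16]. The discounting argument in Lemma 2.2 follows [DW12, RW15]. Bernoulli factories were introduced to mechanism design in [DHKN17].

Gergatsouli, Lucier and Tzamos [GLT19] prove an exponential lower bound for making an *arbitrary* allocation algorithm BIC. It does not apply to exact optimizers.

#### 1.2.3 Optimal Transport and Sums of Squares.

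Gradients of convex functions are optimal transport maps. Delalande and Mérigot [DM23] prove quantitative stability for them, with constants that depend on the dimension. Our theorem gives no rate, but is uniform in the dimension. It rests on Talagrand's majorizing measure theorem [Tal14].

SOS-convexity is due to Helton and Nie [HN10]. Our correction by high even powers is in the spirit of Lasserre [Las06].

## 2 Preliminaries and notation

### 2.1 MDMDP.

Let $P$ be the convex hull of the indicator vectors of $\mathcal F$, and $P_i$ its projection on bidder $i$. Any point of $P_i$ can be given to $i$ while the others get nothing. We discard pairs $(i,j)$ that can never be allocated. As in [CDW13], values may be negative. Interim rules are *implementable* if they arise from some feasible allocation rule.

We normalize so that $|\mu_{ij}|\le1$ and $(\Sigma_i)_{jj}\le1$. Then $W,G=O(mn)$. Adding a tiny multiple of the identity makes $\Sigma_i$ invertible and preserves Definition 1. For bidder $i$ we write $\|x\|=(x^\top\Sigma_ix)^{1/2}$. The Euclidean norm is $|\cdot|$. We count real arithmetic operations, samples and oracle calls at unit cost.

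Suppose each bidder has a list of $N$ equally likely types. We write $\hat{\mathbb E}$ for the average over a list, and $\mathcal P_N$ for the polytope of implementable interim rules. This polytope does not depend on the values in the lists.

**Fact 2.1** ([CDW12]). *In time $\mathrm{poly}(m,n,N,1/\delta_0)$, with probability $1-\delta_0$, one can construct a polytope within $\ell_\infty$ Hausdorff distance $\delta_0$ of $\mathcal P_N$, with a polynomial-time separation oracle. A point of it can be converted into a feasible allocation rule whose interim rule is within $\delta_0$ of that point.*

Throughout, $\epsilon\le1/2$ is fixed. An error is *negligible* if, at polynomial cost, both it and the probability of exceeding it can be made smaller than any prescribed inverse polynomial in $m,n,1/\delta$. We choose $\delta_0$ after all other parameters, so we may treat convex optimization over $\mathcal P_N$ as available.

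### 2.2 Smoothing.

Put $\theta=\epsilon^2$. Let $\rho_i$ be the law of $v_i+\theta g_i$, for independent $v_i\sim\mathcal D_i$ and $g_i\sim N(0,\Sigma_i)$. The next lemma, proved in Appendix A, lets us work with $\rho_i$ from now on.

**Lemma 2.2.** *(a) There are convex functions $u_i^*\ge0$ whose gradients are implementable under $\rho$, with*
$$\sum_i\mathbb E_{\rho_i}[v\cdot\nabla u_i^*-u_i^*]\ge\mathrm{OPT}-\epsilon(W+G)-\delta .$$
*(b) For any $\theta>0$, a mechanism for $\rho$ that is BIC and IR for all types in $\mathbb R^n$ yields one for $\mathcal D$, losing at most $\theta G$ in revenue.*

## 3 Dimension-Free Stability of Convex Functions

This section concerns a single bidder and involves no computation. Proofs are in Appendix B.

We change coordinates so that $\Sigma=I$. The type is then $v=\mu+T(g)+\theta g'$, where $g'$ is an independent standard Gaussian and $\theta\le1$. We use three standard facts (see [Led01]). The letter $C$ denotes a universal constant.

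- **(P1)** If $f_1,\dots,f_K$ are $r$-Lipschitz, then $\mathbb E\max_s|f_s(v)-\mathbb Ef_s|\le Cr\sqrt{\ln 2K}$.
- **(P2)** If $f$ is locally Lipschitz and integrable, then $\mathbb E|f-\mathbb Ef|\le2\,\mathbb E|\nabla f|$.
- **(P3)** If $|f|\le R$ and $|e|=1$, then $|\mathbb Ef(v+he)-\mathbb Ef(v)|\le R|h|/\theta$.

The first two are Gaussian concentration and the Gaussian $L^1$ Poincaré inequality, composed with a $\sqrt2$-Lipschitz map. The third bounds the total variation distance between shifted Gaussians.

### 3.1 Width.

**Definition 2.** The *width* of a bounded random vector $X$ is $\mathrm{wid}(X)=\sup\mathbb E(g\cdot X)^+$, over all couplings of $X$ with a standard Gaussian $g$. In the original coordinates, $g\sim N(0,\Sigma_i)$.

**Lemma 3.1.** *If $X_1,\dots,X_m$ are the interim allocations of a feasible rule, under any independent priors, then $\sum_i\mathrm{wid}(X_i)\le G$.*

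A vector of bounded width is uniformly integrable, and is mostly covered by constantly many balls.

**Lemma 3.2.** *Let $\mathrm{wid}(X)\le1$.*

*(a) There is a universal nondecreasing function $\omega\le3$, with $\omega(q)\to0$ as $q\to0$, such that $\mathbb E[|X|1_E]\le\omega(\Pr E)$ for every event $E$.*

*(b) For each $\zeta\in(0,1)$ there are constants $K(\zeta)$ and $r(\zeta)>0$ with the following property. There are $K\le K(\zeta)$ balls of a common radius $r\in[r(\zeta),\zeta]$ that together contain $X$ with probability at least $1-\zeta$, and $r\sqrt{\ln2K}\le\zeta$.*

The last inequality is what allows us to apply (P1) to all the balls at once.

### 3.2 Stability and Approximation.

Call $H$ a *$\gamma$-subgradient* of $f$ at $v$ if $f(y)\ge f(v)+H\cdot(y-v)-\gamma$ for all $y$. Below, $H$ may depend on $v$ and on further randomness.

**Lemma 3.3.** *Let $f$ be convex, and $H$ a $\gamma$-subgradient at $v$. Let $Z\in[K]\cup\{*\}$ be a random label with $|H-\xi_Z|\le r$ whenever $Z\ne*$. Then there are functions $L_s(v)=\xi_s\cdot v+\ell_s$, with $\ell_s\in[-\infty,\infty)$, and a random $\Delta\ge0$ with $\mathbb E\Delta\le Cr\sqrt{\ln2K}$, such that*
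$$L_s\le f+\Delta\ \text{ for all } s,\qquad L_Z\ge f-\gamma-\Delta\ \text{ when } Z\ne* .$$

For a subspace $S$, let $\mathcal T(S,a,R)=\{x:|x|\le R,\ \mathrm{dist}(x,S)\le a\}$.

**Lemma 3.4.** *Let $\phi$ be convex, with all subgradients in $\mathcal T=\mathcal T(S,a,R)$. Suppose that on an event $E$, the vector $H\in\mathcal T$ is a $\zeta$-subgradient of $\phi$ at $v$. Then*
$$\mathbb E\big[|H-\nabla\phi(v)|1_E\big]\le2a+3\dim(S)\sqrt{\zeta R/\theta}.$$

Write $d_1(X,Y)$ for the Wasserstein distance between the laws of $X$ and $Y$. It is the least $\mathbb E|X'-Y'|$ over couplings of these laws.

**Theorem 3.5 (Stability).** *For all $\theta,\epsilon'>0$ there is $\gamma>0$, independent of $n$, $\mu$ and $T$, for which the following holds. For $j=0,1$, let $f^j$ be convex, and let $H^j$ be a $\gamma$-subgradient of $f^j$ at $v$ with $\mathbb E[H^j\mid v]=\nabla f^j(v)$. If $\mathrm{wid}(H^1)\le1$ and $d_1(H^0,H^1)\le\gamma$, then for some constant $c$,*
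$$\mathbb E|\nabla f^1-\nabla f^0|\le\epsilon'\qquad\text{and}\qquad\mathbb E|f^1-f^0-c|\le\epsilon' .$$

A polynomial $p$ is *SOS-convex* if $z^\top\nabla^2p(y)z$ is a sum of squares of polynomials in $(y,z)$. This implies convexity. For fixed degree, it is a semidefinite constraint of polynomial size.

**Theorem 3.6 (Approximation).** *For all $\theta,\gamma>0$ there are $d$ and $C_1$, independent of $n$, $\mu$ and $T$, for which the following holds. If $u$ is convex and $\mathrm{wid}(\nabla u(v))\le1$, then some SOS-convex $p$ of degree at most $d$ satisfies*
$$\mathbb E|p-u|+\mathbb E|\nabla p-\nabla u|\le\gamma .$$
*The coefficients of $y\mapsto p(\mu+y)-\mathbb Eu$ are at most $C_1$ in absolute value.*

## 4 Approximately Maximizing Revenue using Contracts

We first fix constants that depend only on $\epsilon$. Let $M=\lceil1/\epsilon\rceil$ and $\eta_1=1/2$. Given $\eta_k$, let $\gamma_k$ be the constant of Theorem 3.5 for accuracy $\epsilon\eta_k$. Choose $\eta_{k+1}\le\epsilon\eta_k$, the reciprocal of an integer, so that
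$$6\eta_{k+1}+2\omega(3\eta_{k+1})\le\gamma_k. \tag{1}$$
Put $\Lambda=1/\eta_{M+1}$. Let $d$ be the degree in Theorem 3.6 for accuracy $\epsilon/\Lambda$.

The algorithm is in Figure 1. It draws $N$ samples from each $\rho_i$, where $N$ is a large polynomial and every $\eta_kN$ is an integer.

> **Step 1 (Relaxation).** Maximize $\sum_i\big(\hat{\mathbb E}[v\cdot x_i]-J_i\big)$, where
> $$J_i=\hat{\mathbb E}\big[p_i^++\Lambda p_i^-+\Lambda\|x_i-\nabla p_i\|\big].$$
> The variables are $x\in\mathcal P_N$ and SOS-convex polynomials $p_i$ of degree at most $d$. In the variable $\Sigma_i^{-1/2}(v-\mu_i)$, their coefficients are bounded by a large constant times $mn$.
>
> **Step 2 (Contracts).** For each bidder $i$:
> - Rank her samples by increasing $p_i$. *Window* $k\in[M]$ consists of the ranks in $(\eta_{k+1}N,\eta_kN]$. Choose the window with the least total $(v\cdot x_i)^+$.
> - By exhaustive search, find $K(\eta_{k+1})$ balls in $\|\cdot\|$, centered at values of $x_i$, that cover all but $\eta_{k+1}N$ of these values with the least common radius $r_i$.
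> - The contracts $B_{is}$ are the intersections of these balls with $P_i$, the *free* contract $P_i$, and the *null* contract $B_{i0}=\{0\}$.
> - Assign the window to the null contract. Assign lower-ranked samples, and any other uncovered ones, to the free contract. Assign each remaining sample to a ball containing its allocation.
> - Let $q_{is}$ be the fraction assigned to $s$. Let $x^0_i$ be $x_i$ with the window's allocations set to zero.
>
> **Step 3 (Pricing).** Compute tariffs by Proposition 4.1.
>
> **Step 4 (Implementation).** Serve the bidders' demands by Proposition 4.2.

*Figure 1: The algorithm.*

A *tariff* assigns a price $\pi_i(s,z)$ to each contract $s$ and each $z\in B_{is}$, with $\pi_i(0,0)=0$. To break ties, the mechanism draws independent bonuses $\beta_s$ uniformly from $[0,\sigma]$, for a negligible $\sigma$. The bidder's *demand* $(s_i,z_i)(v,\beta)$ maximizes
$$v\cdot z-\pi_i(s,z)+\beta_s-\beta_0 .$$
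Let $u_i(v)$ be this maximum, averaged over $\beta$. It is convex and nonnegative.

Given $N$ pairs $(v,\beta)$ for each bidder, the *discrepancy* of the demands is $\min_{x\in\mathcal P_N}\sum_i\hat{\mathbb E}|z_i-x_i|_1$. The next two propositions are discussed in Section 5 and proved in Appendix D.

**Proposition 4.1.** *In polynomial time we can compute tariffs, with efficiently computable demands, such that up to negligible errors:*

1. *$\Pr[s_i(v,\beta)=s]=q_{is}$ for $v\sim\rho_i$;*
2. *$\sum_i\mathbb E[v\cdot z_i]\ge\sum_i\hat{\mathbb E}[v\cdot x_i^0]$;*
3. *the expected discrepancy on fresh samples is zero.*

**Proposition 4.2.** *Given such tariffs, there is a negligible $\lambda$ and a feasible allocation rule, running in expected polynomial time, whose interim allocation is exactly $(1-\lambda)z_i(v,\beta)$ for every $i$, $v$ and $\beta$.*

The mechanism charges $(1-\lambda)(\pi_i(s_i,z_i)-\beta_{s_i}+\beta_0)$. For each $\beta$, every type gets her favorite option from a fixed menu that includes getting nothing for free. So the mechanism is exactly BIC and IR. Its revenue is
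$$(1-\lambda)\sum_i\big(\mathbb E[v\cdot z_i]-\mathbb Eu_i\big).\tag{2}$$

Two lemmas, proved in Appendix C, bound this quantity. The first says that Step 1 nearly relaxes the original problem.

**Lemma 4.3.** *Up to negligible error, the value of Step 1 is at least $\mathrm{OPT}-2\epsilon(W+G)-\delta$.*

The second says that the final utilities are not much larger than Step 1 predicts. Define
$$w_i=J_i+\mathrm{wid}(x_i)+\mathrm{wid}(z_i)+\delta/m,$$
where $x_i$ is evaluated at a uniformly random sample.

**Lemma 4.4.** *Except with negligible probability, $\mathbb Eu_i\le J_i+6\epsilon w_i$ for all $i$.*

**Corollary 4.5.** *Except with negligible probability, the revenue (2) is at least $\mathrm{OPT}-O(\epsilon)(W+G)-O(\delta)$.*

*Proof.* We omit negligible terms. By downward closure, $\sum_i\hat{\mathbb E}(v\cdot x_i)^+$ is at most the optimal welfare of the sampled instance, hence at most $W+G$. This has two consequences. Emptying the windows loses at most $\epsilon(W+G)$ in welfare. Also $\sum_iJ_i\le W+G$, since the zero solution is feasible in Step 1.

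Both $x$ and $(1-\lambda)z$ are implementable, so Lemma 3.1 gives $\sum_iw_i\le W+4G+\delta$. Now substitute Proposition 4.1(2) and Lemma 4.4 into (2), and apply Lemma 4.3. $\square$

## 5 Runtime

**Analyzing Steps 1 and 2.** Step 1 is a convex program in $\mathrm{poly}(m,N,n^d)$ bounded variables. By Fact 2.1, the ellipsoid algorithm solves it to negligible error. Adding a negligible multiple of $\sum_{1\le j\le d/2}|y|^{2j}$ absorbs the error in the semidefinite constraint, so each $p_i$ is exactly convex.

Step 2 tries at most $N^{K(\eta_{k+1})}$ sets of centers for each bidder. We then round centers and radii to a negligible grid that does not depend on $N$, enlarging the balls slightly.

**Computing Tariffs.** Step 3 is a local search on the samples. It maximizes welfare, with quadratic penalties for infeasibility and for missing the shares $q_{is}$. The problem is not concave, because contracts are chosen discretely.

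A local optimum is enough. Changing one sample affects the penalties linearly, up to $O(N^{-2})$, and the linear part defines a tariff. We compress this tariff to a description whose length does not depend on $N$. Its behavior on the samples then carries over to $\rho$.

**Running the Mechanism.** In Step 4, each report is placed among $N-1$ fresh samples, and the resulting explicit instance is solved by Fact 2.1. This delivers every demand up to negligible error. A Bernoulli factory removes that error.

## 6 Formal Theorem Statements

**Theorem 6.1.** *For every $\epsilon>0$ there is a randomized algorithm with the following guarantee. Let $\mathcal F$ be downward-closed. Let the bidders be independent and additive, with Lipschitz priors satisfying $|\mu_{ij}|,(\Sigma_i)_{jj}\le1$. The algorithm is given $\delta>0$, the means and scales, sample access to the priors, and an exact welfare algorithm for $\mathcal F$.*

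*It runs in time $\mathrm{poly}(m,n,1/\delta)$. With probability at least $1-\delta$, it outputs a feasible, exactly BIC and interim IR mechanism with revenue at least*
$$\mathrm{OPT}-\epsilon(W+G)-\delta .$$
*The mechanism runs in expected polynomial time.*

This follows from Corollary 4.5, Lemma 2.2(b) and Section 5, after rescaling $\epsilon$ and $\delta$. The remaining statements are proved in Appendix E.

**Theorem 6.2.** *Fix $\epsilon,\Gamma>0$. In the setting of Theorem 6.1, suppose the means are nonnegative and $G\le\Gamma W$. Then the revenue guarantee can be taken to be $(1-\epsilon)\mathrm{OPT}$.*

**Corollary 6.3.** *Suppose the means are nonnegative, and fix constants $\kappa\ge1$ and $c>0$. Theorem 6.2 applies to every downward-closed $\mathcal F$ and every $m$ if all priors belong to one of these families:*

1. *normal distributions, with arbitrary covariance;*
2. *densities $e^{-V}$ on $\mathbb R^n$ with $\Sigma^{-1}\preceq\nabla^2V\preceq\kappa\Sigma^{-1}$;*
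3. *Lipschitz priors of scale $\Sigma$, plus independent $N(0,c^2\Sigma)$ noise;*
4. *factor models $B\,T(g)$, where $B\ge0$ entrywise, $T$ is $1$-Lipschitz, and $T(g)\ge c\,g^+$ coordinatewise.*

*It also applies to all Lipschitz priors with $(\Sigma_i)_{jj}\le\kappa\mu_{ij}^2$, if $m$ is constant and each bidder is allowed to receive all items.*

**Corollary 6.4.** *Let $Q$ be a downward-closed polytope, with $P\subseteq Q\subseteq[0,1]^{mn}$, over which linear functions can be optimized in polynomial time. Suppose that for every $b\ge0$, an algorithm $A$ finds an allocation in $\mathcal F$ of welfare at least $\alpha\max_{X\in Q}b\cdot X$. Then Theorems 6.1 and 6.2 hold with $A$ in place of the exact algorithm, and $\alpha\,\mathrm{OPT}$ in place of $\mathrm{OPT}$.*

## A Omitted Proofs from Section 2

*Proof of Lemma 2.2.* (a) Take a BIC and IR mechanism for $\mathcal D$ with revenue at least $\max(\mathrm{OPT}-\delta,0)$, and fix a bidder. Let $X$, $Y$ and $U=v\cdot X-Y$ be her interim allocation, payment and utility.

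Couple $y=v+\theta g$ with a copy $(\tilde X,\tilde Y)$ of $(X,Y)$ so as to maximize
$$\mathbb E\big(y\cdot\tilde X-(1-\epsilon)\tilde Y\big)^+ .$$
By Kantorovich duality [Vil09, Theorem 5.10], there are $\varphi,\chi$ such that $\varphi(y)+\chi(\tilde X,\tilde Y)$ dominates the integrand everywhere and equals it almost surely. The integrand is nonnegative, so after a shift $\varphi,\chi\ge0$.

Offer each $\tilde X$ at price $(1-\epsilon)\tilde Y+\chi(\tilde X,\tilde Y)$, along with the empty option. Let $u^*$ be the utility of this menu. Let $E$ be the event that the integrand is positive. On $E$ the coupled option is optimal for $y$, and off $E$ the empty option is. Thus $\nabla u^*(y)=\tilde X1_E$ almost surely.

These rules are implementable. Draw an original type given $(\tilde X,\tilde Y)$, run the original mechanism, and discard the bidder's items off $E$.

The coupling $(\tilde X,\tilde Y)=(X,Y)$ has value at least $\mathbb EU+\epsilon\,\mathbb EY$. By BIC and IR, $(v\cdot\tilde X-\tilde Y)1_E\le U$. So the optimal coupling has value at most $\mathbb EU+\epsilon\,\mathbb E[\tilde Y1_E]+\theta\,\mathrm{wid}(X)$. The new menu therefore earns at least
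$$(1-\epsilon)\,\mathbb E[\tilde Y1_E]\ge(1-\epsilon)\big(\mathbb EY-\epsilon\,\mathrm{wid}(X)\big).$$
Sum over bidders, using Lemma 3.1 and $\mathrm{OPT}\le W$.

(b) Add $\theta g_i$ to bidder $i$'s report and run the given mechanism. Refund her $\theta g_{ij}$ for each item $j$ she receives. For each $g_i$, her utility from any report is that of type $v_i+\theta g_i$ from the shifted report. So BIC and IR are preserved. The refunds total at most $\theta\,\mathrm{SW}(g)$. $\square$

## B Omitted Proofs from Section 3

### B.1 Omitted Proofs from Section 3.1.

*Proof of Lemma 3.1.* Couple $g_i$ with bidder $i$'s type through any coupling of $(g_i,X_i)$, independently across bidders. Run the rule, and discard $i$'s items when $g_i\cdot X_i<0$. The allocation is feasible, and its expected $g$-welfare is $\sum_i\mathbb E(g_i\cdot X_i)^+$. This is at most $G$. $\square$

*Proof of Lemma 3.2.* (a) The independent coupling gives $\mathbb E|X|\le\sqrt{2\pi}<3$.

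Let $q=\Pr E<1/2$, and define $t_q$ by $\Pr[N(0,1)>t_q]=q$. On $E\cap\{X\ne0\}$, draw $g$ from the Gaussian conditioned on $g\cdot X\ge t_q|X|$. The resulting sub-probability law of $g$ has density at most $q\cdot q^{-1}=1$ relative to the Gaussian. So it extends to a coupling, and $t_q\,\mathbb E[|X|1_E]\le1$. Finally, $t_q\to\infty$ as $q\to0$.

(b) Duality gives $\varphi,\chi\ge0$ with $(g\cdot x)^+\le\varphi(g)+\chi(x)$ and $\mathbb E\varphi+\mathbb E\chi\le1$. Let $V$ be the part of the support of $X$ where $\chi\le2/\zeta$. Then $\Pr[X\notin V]\le\zeta/2$, and $\mathbb E\sup_{x\in V}g\cdot x\le3/\zeta$.

The majorizing measure theorem [Tal14, Theorem 2.4.1] gives sets $V_j$ with $|V_j|\le2^{2^j}$ such that
$$\sum_{j\ge0}2^{j/2}\,\mathrm{dist}(x,V_j)\le C\,\mathbb E\sup_{y\in V}g\cdot y\qquad\text{for all }x\in V .$$
So for any $j_0$, some $j\le j_0$ has $2^{j/2}\,\mathbb E[\mathrm{dist}(X,V_j)1_{X\in V}]\le3C/(\zeta j_0)$.

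Use $V_j$ as centers, with $r=\zeta2^{-(j+1)/2}$. Then $r\sqrt{\ln2K}\le\zeta$. By Markov's inequality, $X$ lies in $V$ but outside the balls with probability $O(1/(\zeta^2j_0))$. This is at most $\zeta/2$ for $j_0=O(\zeta^{-3})$. $\square$

### B.2 Omitted Proofs from Section 3.2.

*Proof of Lemma 3.3.* Let $f^\star$ be the convex conjugate of $f$, and put
$$f_s(v)=\sup\{(x-\xi_s)\cdot v-f^\star(x):|x-\xi_s|\le r\}.$$
Each $f_s$ is either $r$-Lipschitz or identically $-\infty$. We have $\xi_s\cdot v+f_s(v)\le f(v)$ for all $s$. When $Z\ne*$,
$$\xi_Z\cdot v+f_Z(v)\ge H\cdot v-f^\star(H)\ge f(v)-\gamma .$$
Set $\ell_s=\mathbb Ef_s$. Let $\Delta$ be the maximum of $|f_s-\ell_s|$ over the finite $f_s$, and apply (P1). $\square$

*Proof of Lemma 3.4.* For a unit vector $e$ and $h>0$, convexity gives, on $E$,
$$\partial_e\phi(v-he)-\zeta/h\le H\cdot e\le\partial_e\phi(v+he)+\zeta/h .$$
The number $\partial_e\phi(v)$ lies between the two derivatives. By (P3), their difference has expectation at most $2Rh/\theta$.

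With $h=\sqrt{\zeta\theta/R}$ we get $\mathbb E[|(H-\nabla\phi)\cdot e|1_E]\le3\sqrt{\zeta R/\theta}$. Sum over an orthonormal basis of $S$. The component orthogonal to $S$ has norm at most $2a$. $\square$

*Proof of Theorem 3.5.* Let $\zeta\to0$, with $\gamma=\zeta\,r(\zeta)$. All $o(1)$ terms are uniform over instances. "With high probability" means with probability $1-o(1)$.

Normalize $\mathbb Ef^j=0$. By Lemma 3.2(a) and the bound on $d_1$,
$$\mathbb E[|H^j|1_E]\le\omega(\Pr E)+\gamma\qquad\text{for all events }E. \tag{3}$$
Hence $\mathbb E|f^j|\le8$, by (P2).

*Labels.* Apply Lemma 3.2(b) to $H^1$, obtaining centers $\xi_s$ and a radius $r$. Let $Z^1$ be the first ball containing $H^1$, or $*$ if there is none.

Couple $H^0$ with a copy $\tilde H$ of $H^1$ so that $\mathbb E|H^0-\tilde H|\le\gamma$. Let $Z^0$ be the label of $\tilde H$, or $*$ if $|H^0-\tilde H|>r$. The laws of $Z^0$ and $Z^1$ differ by at most $\zeta$ in total variation. Also $|H^j-\xi_{Z^j}|\le2r$ whenever $Z^j\ne*$.

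Lemma 3.3 gives functions $L^j_s(v)=\xi_s\cdot v+\ell^j_s$. The label $Z^j$ never takes a value $s$ with $\ell^j_s=-\infty$. So labels with either level infinite have total probability $o(1)$, and we replace them by $*$. Put $U^j=\max_sL^j_s$, over the remaining labels. With high probability,
$$U^j=f^j+o(1)=L^j_{Z^j}+o(1).\tag{4}$$

*Both labels are nearly optimal for $U^1$.* Put $D=U^1-U^0$, $e_s=\ell_s^1-\ell_s^0$ and $e_*=0$. We have $U^1\ge L^1_{Z^0}$ and $U^0\ge L^0_{Z^1}$. So (4) gives, with high probability,
$$e_{Z^0}-o(1)\le D\le e_{Z^1}+o(1).$$
The two labels have nearly the same law, so $\mathbb E\arctan e_{Z^1}-\mathbb E\arctan e_{Z^0}=o(1)$. Since $\arctan$ is bounded, increasing and Lipschitz, it follows that
$$\mathbb E|\arctan D-\arctan e_{Z^0}|=o(1).$$
By (4) and $\mathbb E|f^j|\le8$, the variable $D$ is bounded in probability. Hence $D-e_{Z^0}=o(1)$ with high probability. Therefore, with high probability,
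$$U^1-L^1_{Z^0}=(D-e_{Z^0})+(U^0-L^0_{Z^0})=o(1).\tag{5}$$

*Nearly optimal labels are close.* Fix $R\ge1$ and $a\in(0,1)$, independently of $\zeta$. Apply Lemma 3.2(b) to $H^1$ again, now with parameter $a$. Let $S$ be the span of the new centers, so that $\dim S\le K(a)$. Put
$$\mathcal T=\mathcal T(S,2a,2R),\qquad\phi=\max\{L^1_s:\xi_s\in\mathcal T\}.$$

Let $E$ be the event that (4) and (5) hold and both $\xi_{Z^0},\xi_{Z^1}$ lie in $\mathcal T$. Then $\Pr[E^c]\le2a+6/R+o(1)$. On $E$, both vectors are $o(1)$-subgradients of $\phi$. Apply Lemma 3.4 to each of them on $E$, and (3) off $E$:
$$\mathbb E|H^0-H^1|\le8a+2\omega\big(2a+6/R+o(1)\big)+o(1).$$

Choose $a$ and $R$, and then $\zeta$, so that this is at most $\epsilon'/2$. Conditioning on $v$ gives the same bound for $\mathbb E|\nabla f^0-\nabla f^1|$. The second conclusion follows from (P2). $\square$

*Proof of Theorem 3.6.* By (P2), it suffices to achieve $\mathbb E|\nabla p-\nabla u|\le\gamma/3$, and then choose the constant term so that $\mathbb Ep=\mathbb Eu$.

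*Reduction to a smooth function of few variables.* Let $X=\nabla u(v)$. Fix $R$ and $a$, and define $S$ and $\mathcal T=\mathcal T(S,2a,2R)$ for $X$ as in the last proof. Apply Lemmas 3.2(b) and 3.3 with a small parameter $\zeta\le a$. This gives a label $Z$ and functions $L_1,\dots,L_K$. Put
$$\Phi=\frac1t\ln\sum_{s:\,\xi_s\in\mathcal T}e^{tL_s},\qquad t=\frac{\ln2K}{\zeta}.$$
This is a convex function of $y\in\mathbb R^k$, the orthogonal projection of $v-\mu$ on the span of the centers, where $k\le K$. It is within $\zeta$ of the corresponding maximum. Its gradients lie in $\mathcal T$, and its Hessian has norm at most $4tR^2$.

Let $\psi$ be a real Schwartz function on $\mathbb R^k$ with $\int\psi^2=1$ and $\int|y|\psi^2\le\zeta/(2R)$, whose Fourier transform is supported in some cube $[-A,A]^k$. Put $\phi=\Phi*\psi^2$. Then $\phi$ is convex, has gradients in $\mathcal T$, and is within $\zeta$ of $\Phi$.

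Consider the event that $|X|\le R$, $\mathrm{dist}(X,S)\le a$, $Z\ne*$ and $\Delta\le\sqrt\zeta$. On it, $\xi_Z$ lies in $\mathcal T$ and is an $o(1)$-subgradient of $\phi$, as $\zeta\to0$. Off it, we use $|X-\nabla\phi|\le|X|+2R$. By Lemmas 3.4 and 3.2(a),
$$\mathbb E|X-\nabla\phi|\le4a+3\omega(3/R)+3Ra+o(1).$$
Choose $R$, then $a$, then $\zeta$, so that this is at most $\gamma/6$. From here on, constants $C_2,C_3,\dots$ depend only on $\theta$ and $\gamma$.

*An SOS-convex approximation of $\phi$.* We have
$$\nabla^2\phi(y)=\int\psi(y-y')^2\,\nabla^2\Phi(y')\,dy'.$$
Replace $\psi(y-y')$ by its Taylor polynomial in $y$ of degree $b$, and call the resulting matrix polynomial $S_b(y)$. The form $z^\top S_b(y)z$ is an integral of sums of squares of bounded degree, so it is a sum of squares.

By Plancherel, $\|\partial^\alpha\psi\|_2\le A^{|\alpha|}$. By Cauchy–Schwarz, the coefficient of $y^\alpha$ in any entry of $S_b$, or of the entire function $\nabla^2\phi$, is at most $C_2(2A)^{|\alpha|}/\alpha!$. So the absolute values of the coefficients of degree $j$ sum to at most $c_j=C_3^{j+1}/j!$. The two expansions agree up to degree $b$.

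Let $\phi_b$ be the Taylor polynomial of $\phi$ of degree $b+2$, and put
$$p=\phi_b+\sum_{j=b+1}^{2b}c_j\Big(|y|^{2\lfloor j/2\rfloor+2}+|y|^{2\lceil j/2\rceil+2}\Big).$$

We check that $p$ is SOS-convex. The form $z^\top(\nabla^2\phi_b-S_b)z$ consists of monomials whose degree $j$ in $y$ lies in $(b,2b]$. Write such a monomial as $\pm(y^\alpha z_l)(y^{\alpha'}z_{l'})$, with $|\alpha|=\lfloor j/2\rfloor$ and $|\alpha'|=\lceil j/2\rceil$. It becomes a sum of squares on adding $(|y|^{2|\alpha|}+|y|^{2|\alpha'|})|z|^2$. The added powers supply these terms, because $z^\top\nabla^2(|y|^{2i+2})z-|y|^{2i}|z|^2$ is a sum of squares for each $i$.

Finally,
$$|\nabla p-\nabla\phi|\le\sum_{j>b}\frac{C_4^j(1+|y|)^{j+2}}{j!}\le2^{-b}(1+|y|)^2e^{2C_4(1+|y|)}.$$
The vector $y$ is sub-Gaussian and has bounded dimension. So a constant $b$ makes the expectation at most $\gamma/6$. The nonconstant coefficients of $p$ are bounded by constants, and remain so after composing with the projection. Hence $|p(\mu)-\mathbb Ep|$ is bounded too. $\square$

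## C Omitted Proofs from Section 4

*Proof of Lemma 4.3.* Take $u_i^*$ from Lemma 2.2(a), and let $a_i=\mathrm{wid}(\nabla u_i^*)$. Apply Theorem 3.6 to $u_i^*/a_i$, and multiply the result by $a_i$ to get $p_i$. If $a_i=0$, then $u_i^*$ is constant and we take $p_i=u_i^*$. Since $a_i$ and $\mathbb Eu_i^*$ are $O(mn)$, the coefficient bounds of Step 1 hold.

As $u_i^*\ge0$, we have $p_i^++\Lambda p_i^-\le u_i^*+\Lambda|p_i-u_i^*|$. Hence
$$\mathbb E\big[p_i^++\Lambda p_i^-+\Lambda\|\nabla u_i^*-\nabla p_i\|\big]\le\mathbb Eu_i^*+\epsilon a_i .$$
By Lemma 3.1, $\sum_ia_i\le G$. So the claimed value is attained under $\rho$.

Now apply the allocation rule implementing $(\nabla u_i^*)_i$ to profiles of samples. This gives a point $x\in\mathcal P_N$. Given a sample $v$ of bidder $i$, its interim allocation has mean $\nabla u_i^*(v)$. By the Efron–Stein inequality, each coordinate has variance at most $m/N$. All other terms have polynomially bounded variance. So the empirical objective is negligibly far from its value under $\rho$. $\square$

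*Proof of Lemma 4.4.* Fix a bidder and drop the index $i$. Let $k$ be her window, and write $\eta=\eta_k$ and $\eta'=\eta_{k+1}$. Since $w\ge\delta/m$, negligible terms can be made smaller than any constant multiple of $w$.

Let $\tau$ be the value of $p$ at rank $\eta N$. We will apply Theorem 3.5 to the following, divided by $w$:
$$f^0=\max(p,\tau),\qquad H^0=1_{p>\tau}\nabla p,\qquad f^1=u,\qquad H^1=z(v,\beta).$$
Here $H^0$ is a subgradient of $f^0$. Bonuses change utilities by at most $2\sigma$, so $H^1$ is a $4\sigma$-subgradient of $u$. Also $\mathbb E[H^1\mid v]=\nabla u$ and $\mathrm{wid}(H^1)\le w$.

*The two laws are close.* Let $Y$ equal the center of contract $s$ with probability $q_s$, where the null and free contracts have center $0$. Apply Lemma 3.2(b) to $x$, and move each center to a sample in its ball. This shows $r\le2\eta'w$, up to rounding.

First compare $H^0$ with $Y$ on the samples, using the assignment of Step 2. At ranks up to $\eta N$, both vanish. At higher ranks with $p>\tau$, they differ by at most $\|\nabla p-x\|+r$ on covered samples, and by at most $\|\nabla p-x\|+\|x\|$ on uncovered ones.

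Ties with $p=\tau$ do not matter. If $p$ is constant, then $H^0=\nabla p=0$ and the same bounds hold. Otherwise $\{p=\tau\}$ has $\rho$-measure zero, and so has negligible empirical mass by the uniform convergence below. Up to negligible terms, then,
$$\hat{\mathbb E}\|H^0-Y\|\le w/\Lambda+r+\omega(\eta')w .$$

This bound passes from the samples to $\rho$. By duality,
$$d_1(H^0,Y)=\max_\ell\Big(\mathbb E\min_s\big(\|H^0-\xi_s\|-\ell_s\big)+\sum_sq_s\ell_s\Big),$$
where $\ell$ may be taken polynomially bounded. Consider these integrands, together with $p^+$ and $1_{p=\tau}$. Their level sets are defined by constantly many polynomial inequalities of constant degree in polynomially many parameters. So they have polynomial pseudo-dimension [GJ95]. They also have an envelope with polynomial second moment. Their averages therefore converge uniformly, with negligible error.

Next, by Proposition 4.1(1), the center of the demanded contract has nearly the law of $Y$, and the free contract is demanded with probability at most $3\eta'$. So $d_1(H^1,Y)\le r+\omega(3\eta')w$, up to negligible terms. Adding the two bounds, and using $1/\Lambda\le\eta'$ and (1),
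$$d_1(H^0,H^1)\le\big(6\eta'+2\omega(3\eta')\big)w\le\gamma_kw .$$
Theorem 3.5 now gives a constant $c$ with $\mathbb E|u-f^0-c|\le\epsilon\eta w$.

*The null contract bounds $c$.* Its share is $\eta-\eta'\ge\eta/2$, so it is demanded with probability at least $\eta/3$. Whenever it is demanded, $u\le2\sigma$. Since $f^0\ge\tau$ always, we get $c+\tau-2\sigma\le3\epsilon w$. Thus
$$\mathbb Eu\le\mathbb E(p-\tau)^++4\epsilon w+2\sigma\le\mathbb Ep^++\tau^-+4\epsilon w+2\sigma .$$
Finally, $\eta\,\tau^-\le\hat{\mathbb E}p^-\le w/\Lambda$, so $\tau^-\le\epsilon w$. And $\mathbb Ep^+\le J$ up to negligible error. $\square$

## D Omitted Proofs from Section 5

*Proof of Proposition 4.1.* We choose a negligible $\sigma$, then an accuracy $\nu$ with $\nu/\sigma$ negligible, and then $N$. Give every sample its own bonus vector.

*Local search.* A *state* assigns to each sample $t$ of bidder $i$ a contract $s$ and a point $z_i(t)\in B_{is}$. Let $\hat q_{is}$ be the resulting shares, and define
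$$\Psi=\sum_i\hat{\mathbb E}\Big[v\cdot z_i-\frac\sigma2|z_i|^2+\beta_s\Big]-\frac1{2\sigma}\min_{x\in\mathcal P_N}\sum_i\hat{\mathbb E}|z_i-x_i|^2-\frac1{2\sigma}\sum_{i,s}(\hat q_{is}-q_{is})^2 .$$

Start from $x^0$ and the assignment of Step 2, where both penalties vanish. A *move* changes the contract and point of one sample. For a given sample and contract, finding the best move is a concave program. So we can repeatedly make moves that gain at least $N^{-2}$, stopping only when no move gains more than $2N^{-2}$.

The first sum is $O(mn)$ in absolute value, so the search ends in polynomial time. Since $\Psi$ never decreases, the two sums of squares end at $O(\sigma mn)$, and welfare has fallen by at most $O(\sigma mn)$.

*The tariff.* Let $x$ attain the minimum at the final state. Put
$$b_i=(z_i-x_i)/\sigma,\qquad \mathrm{fee}_{is}=(\hat q_{is}-q_{is})/\sigma .$$
Let $Y$ range over maps from profiles $t_{-i}$ of the other bidders' samples to $P$. Define the convex function
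$$\mathrm{cost}_i(z)=\min_Y\Big\{\frac{|z-\hat{\mathbb E}Y_i|^2}{2\sigma}-\hat{\mathbb E}\sum_{l\ne i}b_l(t_l)\cdot Y_l\Big\}.$$

Suppose sample $t$ moves from $(s,z)$ to $(s',z')$. Take an allocation rule implementing $x$. On the profiles containing $t$, replace it by the minimizer $Y$ for $z'$. This changes each coordinate of each other bidder's interim rule by at most $1/N$.

The old rule on those profiles is a candidate in the definition of $\mathrm{cost}_i(z)$. Expanding the squares, the two penalties therefore increase by at most
$$\frac1N\big(\mathrm{cost}_i(z')-\mathrm{cost}_i(z)+\mathrm{fee}_{is'}-\mathrm{fee}_{is}\big)+\frac{mn+2}{2\sigma N^2}.$$
So every sample's choice is within $O(mn/(\sigma N))\le\nu$ of optimal, under the prices
$$\mathrm{cost}_i(z)+\tfrac\sigma2|z|^2+\mathrm{fee}_{is}. \tag{6}$$

*Compression.* By the minimax theorem,
$$\mathrm{cost}_i(z)=\max_{|b|_\infty\le1/\sigma}\Big\{b\cdot z-\frac\sigma2|b|^2-\hat{\mathbb E}\,\mathrm{SW}\big(b,b_{-i}(t_{-i})\big)\Big\}.$$
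Replace the last average by one over $\mathrm{poly}(m,n,1/\sigma,1/\nu)$ random profiles. Round their bids, and the fees, to multiples of $\nu/(mn)$. By Hoeffding's inequality on a net of the cube, prices change by $O(\nu)$ uniformly.

Let $\pi_i$ be the resulting version of (6), shifted so that $\pi_i(0,0)=0$. It is $\sigma$-strongly convex in $z$ on each contract. Demand is computed by the ellipsoid algorithm, in time polynomial in the number of bits of precision.

Every sample's final choice is $O(\nu)$-optimal for $\pi_i$. Say there is a *near tie* if the values of the two best contracts differ by at most this amount. Without a near tie, the sample's contract is the demanded one, and its point is within $O(\sqrt{\nu/\sigma})$ of the demanded point. For a fixed tariff, the bonuses give a near tie probability $O(\nu/\sigma)$.

*Generalization.* The rounded contracts and tariffs are described by polynomially many bits, a number that does not depend on $N$. Fix such a description. Its empirical contract shares, frequency of near ties, and welfare are averages of independent sub-Gaussian variables. Its discrepancy changes by at most $n/N$ when one sample changes.

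For large enough $N$, apply Hoeffding's and McDiarmid's inequalities with a union bound over descriptions. All these quantities are then negligibly far from their expectations. In particular, near ties are negligible for the computed tariff. So its demands inherit the shares, welfare and near-feasibility of the final state, first on the samples and then in expectation. $\square$

*Proof of Proposition 4.2.* For each bidder, place her pair $(v,\beta)$ at a uniformly random position in a list with $N-1$ fresh pairs. Using only the lists, find by Fact 2.1 an allocation rule whose interim rule is closest to the demands in $\ell_\infty$. Run it on the positions of the actual pairs.

*Approximate implementation.* Fix any pair $(v,\beta)$ of bidder $i$, with the other bidders truthful. One pair changes the discrepancy by at most $n/N$. So, by Proposition 4.1(3) and Markov's inequality, there is a negligible $\nu$ such that the discrepancy is at most $\nu^2$ with probability $1-\nu$.

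In that case, take a rule attaining the discrepancy. Call a list entry *bad* if its $\ell_1$ error exceeds $\nu$. The fractions of bad entries sum, over all bidders, to at most $\nu$. On profiles containing a bad entry, serve only the first such entry, giving it its demand. This is feasible because demands lie in $P_i$. The modified rule has $\ell_\infty$ error at most $2\nu$ on every entry. So the rule we compute has error at most $3\nu$.

The other bidders' positions are uniform and independent of the lists. Hence bidder $i$'s interim allocation is within $4\nu$ of $z_i(v,\beta)$ in every coordinate.

*Exact implementation.* With probability $\lambda=8mn\nu$, allocate a single uniformly random pair $(i,j)$ instead. Fix an item, and let $a=(1-\lambda)z_{ij}(v,\beta)$. The bidder now receives this item with probability $x\ge a+4\nu$. We can toss a coin of bias $x$ by simulating the rule against fresh opponents. It remains to let her keep the item with probability exactly $a/x$.

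Put $a'=a+2\nu$. Then
$$\frac ax=\frac a{a'}\sum_{l\ge0}a'(1-a')^l\Big(\frac{1-x}{1-a'}\Big)^l,\qquad\frac{1-x}{1-a'}\le1-2\nu .$$
Huber's linear factory [Hub16] turns a coin of bias $y$ into one of bias $Ly$, for $L\ge1$, using $O(L/\nu)$ expected tosses whenever $Ly\le1-2\nu$. We use it with $y=1-x$ and $L=1/(1-a')\le1/(2\nu)$.

Draw $l$ from the geometric distribution with parameter $a'\ge2\nu$. Keep the item if $l$ such coins, and one coin of bias $a/a'$, all come up heads. The expected time is polynomial.

Demands and prices can be computed to any precision, and exact ties between contracts have probability zero. Generating their digits only as needed therefore gives exact coins and unbiased payments. $\square$

## E Omitted Proofs from Section 6

*Proof of Theorem 6.2.* We show that $W\le C(\Gamma)\,\mathrm{OPT}$. Choose $q\le1/2$ with $4\omega(q)\Gamma\le1/2$.

Run VCG on the smoothed priors, for an arbitrary $\theta\in(0,1]$. Its payments are nonnegative, and by Jensen's inequality its welfare is at least $W$. Let $u_i$ be its interim utilities. Choose $e_i\ge0$ with $\Pr[u_i>e_i]\le q\le\Pr[u_i\ge e_i]$.

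The function $f=(u_i-e_i)^+$ vanishes with probability at least $1/2$. So by (P2) and Lemma 3.2(a),
$$\mathbb Ef\le2\,\mathbb E|f-\mathbb Ef|\le4\,\omega(q)\,\mathrm{wid}(\nabla u_i).$$
By Lemma 3.1, $\sum_i\mathbb Eu_i\le\sum_ie_i+W/2$. Hence $W/2\le\mathrm{Rev}(\mathrm{VCG})+\sum_ie_i$.

Now add an entry fee $e_i$ to VCG. A bidder with $u_i<e_i$ gets nothing and pays nothing, but her report is still used. This mechanism is BIC and IR, and earns at least $q\sum_ie_i$. By Lemma 2.2(b), both it and VCG earn at most $\mathrm{OPT}+\theta G$. Letting $\theta\to0$ gives $W\le2(1+1/q)\,\mathrm{OPT}$.

Rescale so that the largest of the $\mu_{ij}$ and $\sqrt{(\Sigma_i)_{jj}}$ equals one. Single pairs are feasible, so $W+G\ge1/\sqrt{2\pi}$. Now apply Theorem 6.1, with its two error parameters at most a small enough multiple of $\epsilon$. $\square$

*Proof of Corollary 6.3.* The function $\mathrm{SW}$ is convex, monotone and positively homogeneous. We bound $\Gamma$ in each case.

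(1) Monotonicity gives $\Gamma=1$.

(2) We follow the argument of [Har04]. Caffarelli's theorem, applied in both directions, lets us take $T$ to be the gradient of a function whose Hessian lies between $\kappa^{-1/2}I$ and $I$. So $T(g)=\kappa^{-1/2}g+\nabla\varphi(g)$, with $\varphi$ convex and $\mathbb E\nabla\varphi=0$. For a smooth convex $F$,
$$\mathbb EF(T(g))\ge\mathbb EF(\kappa^{-1/2}g)+\mathbb E\big[\nabla F(\kappa^{-1/2}g)\cdot\nabla\varphi(g)\big].$$
By the Gaussian covariance identity, the last term is an average of traces of products of two positive semidefinite Hessians. So it is nonnegative. Apply this to all bidders jointly, with $F$ a smooth approximation of $y\mapsto\mathrm{SW}((\Sigma_i^{1/2}y_i)_i)$. This gives $\Gamma=\sqrt\kappa$.

(3) The perturbed prior has scale $(1+c^2)\Sigma$. Jensen's inequality gives $\Gamma=\sqrt{1+c^2}/c$.

(4) Here $v\ge cBg$ coordinatewise, so $\Gamma=1/c$.

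In the last case, $G\le\sum_{i,j}\sqrt{(\Sigma_i)_{jj}}\le\sqrt\kappa\sum_{i,j}\mu_{ij}\le m\sqrt\kappa\,W$. $\square$

*Proof of Corollary 6.4.* By [LS11], $\alpha Q\subseteq P$, and $A$ can be used to write any point of $\alpha Q$ as a lottery over $\mathcal F$ in polynomial time.

Run the algorithm with $\alpha Q$ in place of $P$. The proofs of Fact 2.1 and of our propositions use only downward closure and exact linear optimization over this polytope. The single pairs added in Step 4 are feasible in $\mathcal F$. All upper bounds in terms of $W$ and $G$ remain valid.

In Lemma 4.3, use the functions $\alpha u_i^*$, whose gradients are implementable within $\alpha Q$. This gives revenue $\alpha\,\mathrm{OPT}-\epsilon(W+G)-\delta$. For fixed $\alpha$, the multiplicative bound follows as in Theorem 6.2. $\square$
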